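# THE COST OF DECENTRALIZATION IN MULTIVARIATE ADAPTIVE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root of an unknown map $f\colon R^p\to R^p$ is sought by $p\ge2$ controllers. Each sets one input and sees one output, with independent standard normal errors. They share a clock and a table of random numbers, but have no channel other than the plant itself. We construct a procedure whose cost $\sum_1^n\|f(X_i)\|^2$ is eventually at most $c\,p^2(\log p)^2\log n$, where $c$ is an absolute constant. It applies to every continuous $f$ of at most linear growth with a strongly connected dependence graph and a well-separated root, near which $f$ is continuously differentiable with nonsingular Jacobian. No monotonicity or stability is assumed, and the bound does not depend on the Jacobian. For a cyclic linear plant and almost every root, every decentralized procedure pays at least $(1-o(1))p^2\log n$. The centralized optimum is $p\log n$, so the worst-case price of decentralization is the factor $p$, up to a factor of order $(\log p)^2$.

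*AMS subject classifications.* Primary 62L20; secondary 93A14.

*Key words and phrases.* Adaptive stochastic approximation, decentralized control, logarithmic cost, signalling.

## 1. Introduction

Let $p\ge2$, and suppose that a plant answers the input $X_n\in R^p$ with the output

$$Y_n=f(X_n)+\varepsilon_n,\qquad n=1,2,\dots. \tag{1.1}$$

Here $f\colon R^p\to R^p$ is an unknown map with a root $\theta$, and the $\varepsilon_n$ are independent $N(0,I)$ vectors. The inputs are chosen sequentially, with the aim of keeping down the cost

$$C_n=\sum_{i=1}^n\|f(X_i)\|^2 .$$

Blum (1954) extended the recursion of Robbins and Monro (1951) to this model in the form

$$X_{n+1}=X_n-a_nY_n, \tag{1.2}$$

with scalar gains $a_n>0$. In (1.2) the $j$th input is adjusted from the $j$th output alone, so $p$ separate controllers can run it. Its justification, however, rests on a directional condition such as $(x-\theta)'f(x)>0$ for $x\ne\theta$. Averaging [Polyak and Juditsky (1992)] keeps the coordinatewise structure, but it still needs the eigenvalues of the Jacobian $B$ at $\theta$ to have positive real parts.

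Wei (1987) argued for a theory free of such directional knowledge. Building on Venter (1967), Nevelson and Hasminskii (1973) and Lai and Robbins (1979), he replaced $a_n$ by $n^{-1}$ times an estimate of $B^{-1}$. For a class of maps that includes all nonsingular linear ones, his theorem gives

$$C_n/\log n\to p\quad\text{a.s.} \tag{1.3}$$

The limit does not involve $B$. But the gain is now a full matrix, so a central unit must read all the outputs and set all the inputs.

We ask how much of (1.3) survives without that unit. Call a procedure *decentralized* if, for Borel functions $\varphi_{nj}$,

$$X_{nj}=\varphi_{nj}(Z,Y_{1j},\dots,Y_{n-1,j}),\qquad j=1,\dots,p. \tag{1.4}$$

Here $Z$ is a sequence of random numbers, independent of the errors and known to all the controllers.

Diagonal gain matrices do not settle the question. For the cyclic plant

$$f_j(x)=x_{j-1}-\theta_{j-1}\qquad(\text{indices mod }p), \tag{1.5}$$

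the matrix $AB$ has trace zero for every diagonal $A$, so its eigenvalues cannot all have positive real parts.

The controllers can instead signal to each other through the plant, but this appears to make the cost depend heavily on $B$. A bit sent through an entry of relative size $\delta$ costs about $\delta^{-2}$. If $B$ has rows $(1,1)$ and $(1,1+\delta)$, removing a unit residual may require opposite moves of size $1/\delta$, and one misunderstanding again costs about $\delta^{-2}$.

We show that this dependence can be removed altogether. Suppose that $f$ is continuous, grows at most linearly, and has a strongly connected dependence graph and a well-separated nonsingular root [see (4.1)–(4.3)]. Theorem 2 gives one decentralized procedure, requiring no knowledge of $f$, for which

$$\limsup_{n\to\infty}C_n/\log n\le c\,p^2(\log p)^2\quad\text{a.s.}, \tag{1.6}$$

with $c$ an absolute constant. Theorem 1 shows that for the plant (1.5), every decentralized procedure satisfies

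$$\liminf_{n\to\infty}C_n/\log n\ge p^2\quad\text{a.s.} \tag{1.7}$$

for almost every $\theta$. Thus the logarithmic order in (1.3) survives, and so does the independence of $B$. In the worst case the constant rises from $p$ to $p^{2+o(1)}$.

Signalling through a plant goes back to Witsenhausen (1968). Grover, Park and Sahai (2013) solved his two-controller problem within a factor that is uniform in its parameters. Anderson and Moore (1981) used time-varying feedback for decentralized stabilization of known linear systems, and Boursier and Perchet (2019) used implicit communication in multiplayer bandits. Distributed stochastic approximation, as in Bianchi, Fort and Hachem (2013), assumes a separate communication network. We know of no earlier counterpart of (1.6) or (1.7).

Section 2 proves the lower bound. Section 3 shows how the controllers can approximately solve a linear system by signalling, at a cost independent of its matrix. Section 4 builds the adaptive scheme.

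Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $e_1,\dots,e_p$ are the coordinate vectors. The letter $c$ denotes absolute constants, while $c_B$ and $c_f$ may depend on $B$ and $f$. Their values may change from line to line.

## 2. A lower bound for the cyclic plant (1.5)

The idea is that each single output must carry information about all $p$ coordinates of $\theta$. A similar effect is known in network coding [cf. Harvey, Kleinberg and Lehman (2006)]. The passage to almost every parameter is in the manner of Rissanen (1984).

**THEOREM 1.** *Let $f$ be given by (1.5). For every decentralized procedure, (1.7) holds for Lebesgue almost every $\theta\in R^p$.*

**PROOF.** Put $C_{nj}=\sum_{i\le n}f_j(X_i)^2$, $\bar X_n=n^{-1}\sum_{i\le n}X_i$ and $\delta_n=p(\log n/n)^{1/2}$. By the Schwarz inequality,

$$\{C_n\le p^2\log n\}\subset G_n(\theta):=\{|\bar X_{nj}-\theta_j|\le\delta_n\text{ for all }j\}. \tag{2.1}$$

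Let $P_\theta$ be the law of $(Z,Y_1,Y_2,\dots)$. Let $Q_\theta$ be its law when $f_1$ is replaced by $0$ and the other $f_j$ are unchanged.

In the second experiment, (1.4) and induction on $j$ show that $\bar X_{nj}$ is a function of $Z$, the errors and $\theta_1,\dots,\theta_{j-1}$ only. Fix $Z$ and the errors, and integrate successively over $\theta_p,\theta_{p-1},\dots,\theta_1$. Taking expectations, we obtain

$$\int Q_\theta(G_n(\theta))\,d\theta=(2\delta_n)^p .$$

The likelihood ratio $L_n$ of $P_\theta$ to $Q_\theta$ at time $n$ satisfies, under $P_\theta$,

$$2\log L_n=C_{n1}+2\sum_{i\le n}f_1(X_i)\varepsilon_{i1}=(1+o(1))C_{n1}+O(1)\quad\text{a.s.}, \tag{2.2}$$

by the martingale strong law. For $\eta>0$,

$$\int P_\theta\big(G_n(\theta)\cap\{L_n\le n^{(p-\eta)/2}\}\big)\,d\theta\le n^{(p-\eta)/2}(2\delta_n)^p .$$

The right side is summable along $n=2^k$. Apply the Borel–Cantelli lemma, (2.1) and (2.2). For almost every $\theta$, with probability 1, every large $n=2^k$ satisfies

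$$C_n>p^2\log n\qquad\text{or}\qquad C_{n1}\ge(p-2\eta)\log n .$$

The same argument applies to each $C_{nj}$. Hence $C_n\ge p(p-2\eta)\log n$ for all large $n=2^k$. Since $C_n$ is nondecreasing and $\eta$ is arbitrary, (1.7) follows. □

**REMARK 1.** Replace all $p$ outputs by pure noise in this proof. For any nonsingular linear plant and any procedure, centralized or not, one obtains $\liminf C_n/\log n\ge p$ a.s. for almost every $\theta$. So (1.3) is the right benchmark.

## 3. Lemmas on signalling through the plant

Fix a nonsingular matrix $B$, known to all the controllers. In a *protocol*, controller $j$ is handed an integer $m_j$, and a bounded number of rounds follow. In round $i$ it chooses a *setting* $x_{ij}$ and observes the $j$th coordinate of $Bx_i+\xi_i$, where the $\xi_i$ are independent $N(0,I)$ vectors. At the end it gives an *answer* $x_j^*$.

Its choices may depend on $m_j$, on its own past observations, and on a shared random variable with finitely many values. We call $m=(m_1,\dots,m_p)'$ the *data*, and define the *energy* and the *residual* by

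$$\mathcal E=\sum_i\|Bx_i\|^2,\qquad \mathcal R=\|m+Bx^*\|^2 .$$

Put $\gamma=10^{-4}$.

The first lemma spreads each $m_k$ through a growing coalition. The key fact is that a coalition which cannot cancel $m_k$ by itself can be heard from outside. The proof also uses accumulative relaying [Maric and Yates (2004)] and unbiased random truncation [Rhee and Glynn (2015)].

**LEMMA 1.** *Let $M$ be a positive integer and $\Lambda>0$. For data with $\|m\|_\infty\le M$ there is a protocol with the following properties.*

(i) *Each controller makes at most $p-1$ guesses at other controllers' data, each in $\{-M,\dots,M\}$, and uses its observations only through these guesses.*

(ii) *Given the shared variable, the probability that some guess is wrong is at most $2Mp^2e^{-\Lambda^2/4}$.*

(iii) *Let $\mathcal E_0$ and $\mathcal R_0$ be the energy and residual when all guesses are right, regarded as functions of $m$ and the shared variable. Then*

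$$E\mathcal E_0\le c\Lambda^2p^2\log p,\qquad E\mathcal R_0\le2\gamma\|m\|^2,\qquad \mathcal E_0+\mathcal R_0\le c(\Lambda^2+M^2)p^4. \tag{3.1}$$

**PROOF.** Fix $k$. We define sets $\{k\}=A_1\subset A_2\subset\dots\subset A_L$ with $|A_l|=l$. Given $A_l$, let $P_l$ be the orthogonal projection on $H_l=\operatorname{span}\{Be_j:j\in A_l\}$, and put $d_l=\|e_k-P_le_k\|$. If $d_l^2\le\gamma/p$, stop and put $L=l$. This happens at $l=p$ at the latest.

Otherwise let $P_l'$ be the projection on $\operatorname{span}\{e_j:j\in A_l\}$. The two subspaces have the same dimension, so

$$\|(I-P_l')P_l\|=\|(I-P_l)P_l'\|\ge d_l .$$

Indeed, both norms equal $(1-\sigma^2)^{1/2}$, where $\sigma$ is the least singular value of the square matrix of inner products between orthonormal bases of the two subspaces. Hence there is a unit vector $v_l\in H_l$ with $\sum_{j\notin A_l}v_{lj}^2\ge d_l^2$.

Let $t_l\ge0$ be the least number such that $\sum_{s\le l}t_sv_{sj}^2=1$ for some $j\notin A_l$. Adjoin one such $j$ to form $A_{l+1}$. No index accumulates more than 1 before it is adjoined, so

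$$\sum_{l<L}t_ld_l^2\le\sum_{l<L}\sum_{j\notin A_l}t_lv_{lj}^2\le p. \tag{3.2}$$

Put $\beta=(1+\log(p/\gamma))/\gamma$ and $\pi_l=\min(1,\beta d_l^2)$. The $\pi_l$ are nonincreasing. Let $D_k\in\{1,\dots,L\}$ be a shared random variable with $P(D_k>l)=\pi_l$ for $l<L$, chosen independently for different $k$.

For each $l<D_k$ in turn, hold one round $(l,w)$ for every $w\in\{-M,\dots,M\}$. In this round the members of $A_l$ who believe that $m_k=w$ use their coordinates of $\Lambda t_l^{1/2}B^{-1}v_l$, a vector supported on $A_l$. All other settings are zero.

The controller $j\in A_{l+1}\setminus A_l$ then forms, for each $w$, the sum over $s\le l$ of $t_s^{1/2}v_{sj}$ times its observation in round $(s,w)$. It guesses the $w$ with the largest sum. If the earlier guesses are right, these sums equal $\Lambda1\{w=m_k\}$ plus independent standard normal errors. A union bound gives (ii).

Do this for every $k$. By (3.2), the contribution $\Lambda^2\sum_{l<D_k}t_l$ of $k$ to $\mathcal E_0$ has mean at most $\Lambda^2\beta p$, and it never exceeds $\Lambda^2p^2/\gamma$.

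To define the answer, put

$$z_k=P_1e_k+\sum_{l<D_k}\pi_l^{-1}(P_{l+1}-P_l)e_k,\qquad x^*=-\sum_km_kB^{-1}z_k .$$

The vector $B^{-1}z_k$ is supported on $A_{D_k}$. So each controller can compute its coordinate of $x^*$, using its guesses in place of the $m_k$.

We have $Ez_k=P_Le_k$, which is within $(\gamma/p)^{1/2}$ of $e_k$. The vectors $(P_{l+1}-P_l)e_k$ are orthogonal, with squared lengths $d_l^2-d_{l+1}^2$. Therefore $\|z_k\|\le p/\gamma$, and

$$E\|z_k-Ez_k\|^2=\sum_{l<L}(d_l^2-d_{l+1}^2)(\pi_l^{-1}-1)\le\frac1\beta\sum_{l<L}\Big(1-\frac{d_{l+1}^2}{d_l^2}\Big)\le\gamma .$$

In the last step we bounded the final term by 1 and the others by $\log(d_l^2/d_{l+1}^2)$.

Finally, $\mathcal R_0=\|\sum_km_k(e_k-z_k)\|^2$. The squared bias and the variance each contribute at most $\gamma\|m\|^2$ to its mean. This proves (3.1). □

The damage done by a wrong guess in Lemma 1 may grow with the condition number of $B$. No choice of $\Lambda$ in terms of $p$ alone is therefore enough. The next lemma adds a mechanism that limits this damage, including the damage from the mechanism's own mistakes.

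Call a protocol *plain* if it uses no shared variable, admits finitely many data vectors, and lets each controller use its observations only through finitely many finite-valued decisions. A *script* lists the data and all the decisions.

**LEMMA 2.** *Let $\Pi$ be a plain protocol with energy $\mathcal E$, residual $\mathcal R$ and set of scripts $\Omega$. Let $\ell\ge\max(p,1000)$ be an integer, and put $\ell_1=\ell$, $\ell_{k+1}=\ell_k^4$. Let $\Omega_1\subset\Omega_2\subset\cdots$ have union $\Omega$, with $|\Omega_k|\le e^{\ell_k}$. Then there is a protocol $\Pi'$ for the same data, with finitely many possible settings and answers, whose energy $\mathcal E'$ and residual $\mathcal R'$ satisfy the following.*

(i) *If all scripts with data $m$ lie in $\Omega_k$, then*

$$E\mathcal R'\le\ell_k^{17}+2,\qquad E\mathcal E'\le2\|m\|^2+2\ell_k^{17}+4 .$$

(ii) *If they all lie in $\Omega_1$ and $P(\mathcal E+\mathcal R>\ell)\le\ell^{-17}$, then*

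$$E\mathcal R'\le E\min(\mathcal R,\ell)+3,\qquad E\mathcal E'\le2\|m\|^2+2E\min(\mathcal E+\mathcal R,\ell)+6 .$$

Equations (3.5) below resemble the stationarity conditions of Radner (1962). The geometric thresholds are borrowed from Linial and Saks (1993). Shared random thresholds are used to make statistical decisions reproducible by Impagliazzo, Lei, Pitassi and Sorrell (2022).

**PROOF.** *Step 1. The form of $\Pi'$.* It is convenient to use continuous time. Holding a setting $x$ for a time $t$ and observing the increment of $Bx\,dt+dW$, where $W$ is a standard Brownian motion, is the same as one round with setting $t^{1/2}x$.

Give each round of $\Pi$ an interval of unit length. Append a last unit interval, in which controller $j$ uses its answer as its setting and adds $m_j\,dt$ to what it observes. A script $\omega$ then determines a signal $a^\omega$, equal to $Bx_i$ on the $i$th interval and to $m+Bx^*$ on the last. Thus $\int\|a^\omega\|^2dt=\mathcal E+\mathcal R$.

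The protocol $\Pi'$ consists of *periods*, each labelled $\lambda=1$ or $\lambda=0$. When $\lambda=1$, $\Pi$ advances and uses the observations as they come. When $\lambda=0$, $\Pi$ is suspended and contributes nothing to the signal.

In addition, each controller moves in a rooted tree of its own, starting at the root. It adds to its setting a *correction* $y_g$, which depends only on the period and on its present node $g$. Corrections at roots are zero. With $y$ the vector of corrections, the controllers observe $dY=V\,dt+dW$, where

$$V=\lambda a^\omega+By. \tag{3.3}$$

Between periods there are *tests*. A test belongs to a node $g$ of some controller $j$. It has a rank $k\ge1$, a threshold $\rho$, and a weight function $u$ with $\int u^2dt=1$, supported on the time since $g$ was created. Each test creates a new child of $g$, which is given rank $k$. Roots have rank 0. If controller $j$ is at $g$, it *takes* the test. It *passes*, and moves to the new child, if $\int u\,dY_j>\rho$.

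The answer of $\Pi'$ is the answer of $\Pi$ plus the integral of $\lambda y$ over the last interval of $\Pi$. Writing $S=\int\|V\|^2dt$, we have

$$\mathcal R'\le S,\qquad\mathcal E'\le2S+2\|m\|^2. \tag{3.4}$$

*Step 2. Scenarios.* The periods, corrections and tests are computed in advance from shared random numbers. The computation follows, all at once, a finite family of fictitious noiseless runs called *scenarios*.

Fix $K$ with $\Omega_K=\Omega$; it will be taken large in Step 5. The tests of each rank are numbered in order of creation. For $1\le k\le K$, a scenario of rank $k$ is a triple $h=(\omega,F,b)$, where

- $\omega\in\Omega_k$;
- $F$ is a set of at most $8p\ell_{k-1}$ pairs $(i,n)$ with $1\le i<k$ and $1\le n\le e^{4\ell_i}$, empty if $k=1$;
- $b$ is a string of $\ell_k$ bits.

For $k>1$ there are at most $\exp(40p\ell_{k-1}^2)\le e^{\ell_k}$ choices of $F$. So there are at most $e^{3\ell_k}$ scenarios of rank $k$.

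In scenario $h$ the script is $\omega$, and the signal $V^h$ is given by (3.3). The tests taken in $h$ are decided as follows.

- A test of rank $i<k$ and number $n$ is passed if and only if $(i,n)\in F$.
- A test of rank greater than $k$ is failed.
- For a test of rank $k$, put $z=\int uV_j^h\,dt$, and call the test *close* if $|z-\rho|\le\ell_k$. A test that is not close is passed if and only if $z>\rho$. Close tests are decided by the successive bits of $b$, and are failed once these run out.

The *core* of a node of rank $k\ge1$ is the set of scenarios of rank $k$ that enter it.

*Step 3. The schedule.* At the start of a period, list the nonroot nodes that are occupied in at least one scenario. For each such node $g$, belonging to controller $j$ say, impose the equation

$$\sum_hV_j^h=0, \tag{3.5}$$

where the sum is over the members of the core of $g$ that are still at $g$. The unknowns are the corrections at the listed nodes. All other corrections are zero.

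This is a square linear system. If it is nonsingular or empty, take $\lambda=1$ and solve it. If it is singular, take $\lambda=0$ and choose a nonzero solution of the resulting homogeneous system.

Put $R_k=\ell_k^7$. Say that a pair $(h,j)$, with $h$ of rank $k$, is *full* when the integral of $(V_j^h)^2$ over the stay of controller $j$ at its present node reaches $R_k^2$. The period ends when some pair becomes full or the current interval of $\Pi$ is used up. If $\lambda=0$, some scenario has $V^h=By\ne0$, so some pair does become full.

When $(h,j)$ is full, create a test of rank $k$ at the node concerned, with

$$u=V_j^h/R_k\ \text{ on the stay at that node},\qquad\rho=R_k-3\ell_k\zeta .$$

Here $\zeta$ is a fresh shared variable, the minimum of $\ell_k^5$ and a geometric variable on $\{1,2,\dots\}$ with success probability $\ell_k^{-3}$. Thus

$$R_k/2+\ell_k\le\rho\le R_k-3\ell_k. \tag{3.6}$$

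In particular $h$ passes, so the new node has a nonempty core. Repeat until no pair is full, and then begin the next period. Stop when the last interval of $\Pi$ is used up.

We now bound the trees. A scenario never enters a node of rank higher than its own. Hence ranks do not decrease along a branch.

Suppose that a node $g$ of controller $j$ and one of its children both have rank $k$. For $h$ in the core of $g$, let $s_h$ equal $V_j^h$ while $h$ is at $g$, and zero at other times. Then $\int s_h^2dt\le R_k^2$, and $\sum_hs_h=0$ by (3.5). So, for the weight function $u$ of the test that created the child, the numbers $\int us_h\,dt$ lie in $[-R_k,R_k]$ and sum to zero. By (3.6), those belonging to scenarios that pass are at least $R_k/2$. The core of the child is therefore at most $2/3$ as large as the core of $g$.

It follows that a node of rank $k$ has depth at most

$$\sum_{i\le k}\Big(1+\frac{3\ell_i}{\log(3/2)}\Big)\le8\ell_k .$$

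Each test of rank $k$ moves a scenario of rank $k$ one step down one of the trees. So there are at most $8p\ell_ke^{3\ell_k}\le e^{4\ell_k}$ such tests. The construction therefore ends after a bounded number of periods, and it defines a protocol with finitely many possible settings and answers. Moreover, every scenario of rank $k$ satisfies

$$\int\|V^h\|^2dt\le p(8\ell_k+1)R_k^2\le\ell_k^{17}. \tag{3.7}$$

*Step 4. The actual run.* For a test of rank $k$ taken in the actual run, put $z=\int uV_j\,dt$ and define closeness as before. Let $G_k$ be the event that

(a) $|\int u\,dW_j|<\ell_k$ for every test of rank $k$, and

(b) at most $\ell_k$ of the tests of rank $k$ actually taken are close.

We claim that

$$P(G_k^c)\le e^{-\ell_k}. \tag{3.8}$$

The schedule is independent of $W$. So (a) fails with probability at most $2e^{4\ell_k}e^{-\ell_k^2/2}$. The probability that some test of rank $k$ has $\zeta=\ell_k^5$ is at most $e^{4\ell_k}(1-\ell_k^{-3})^{\ell_k^5-1}$.

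Call a test of rank $k$ *active* if it is taken and $z\ge\rho-\ell_k$. Condition on $W$ and on the earlier thresholds. This fixes $z$ and whether the test is taken. A taken test is active exactly when $\zeta$ is at least some value $\zeta_0\ge1$. Since the possible thresholds are $3\ell_k$ apart, it can be close only when $\zeta=\zeta_0$. Given that it is active, the probability that it is close with $\zeta<\ell_k^5$ is therefore at most $\ell_k^{-3}$.

Under (a), an active test that is not close is passed, and at most $8p\ell_k$ tests of rank $k$ can be passed. If (a) holds and (b) fails, then at least $\ell_k$ of the first $8p\ell_k+\ell_k\le9\ell_k^2$ active tests are close. The probability that this happens with all $\zeta<\ell_k^5$ is at most $(9\ell_k^2\cdot\ell_k^{-3})^{\ell_k}$. Adding the three bounds gives (3.8).

Now suppose that the actual script $\omega$ lies in $\Omega_k$ and that $G_k,\dots,G_K$ all occur. Let $F$ list the tests of rank less than $k$ that are actually passed. Let $b$ list the actual outcomes of the close tests of rank $k$, padded to length $\ell_k$. By Step 3, $(\omega,F,b)$ is a scenario of rank $k$.

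The actual run coincides with this scenario, by induction over the tests. Tests of lower rank agree by the choice of $F$. Tests of rank $k$ agree by (a) and the choice of $b$. A test of rank $i>k$ is failed in the actual run, because its statistic is at most $R_k+\ell_i<\rho$. Hence, by (3.7),

$$S\le\ell_k^{17}\quad\text{on }\{\omega\in\Omega_k\}\cap G_k\cap\dots\cap G_K. \tag{3.9}$$

*Step 5. Conclusion.* We also need a bound that always holds. All scenarios that visit a node $g$ enter it when it is created, and $y_g=0$ once the last of them has left. Apply (3.3) and (3.7) to one that stays longest. This gives

$$\int y_g^2\,dt\le2\|B^{-1}\|^2\Big(\ell_K^{17}+\max_\omega\int\|a^\omega\|^2dt\Big).$$

Each controller visits at most $8\ell_K$ nonroot nodes. So $S\le c'\ell_K^{18}$ always, where $c'$ depends on $B$ and $\Pi$ but not on $K$.

Choose $K$ so large that $c'\ell_K^{18}e^{-\ell_K}\le1$, and put

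$$S^*=\sum_{i<K}\ell_{i+1}^{17}\,1(G_i^c)+c'\ell_K^{18}\,1(G_K^c).$$

By (3.8), $ES^*\le\sum_i\ell_i^{68}e^{-\ell_i}+1\le2$.

In (i) we may assume $k\le K$. Considering the largest $i$, if any, for which $G_i$ fails, we get $S\le\ell_k^{17}+S^*$ from (3.9). With (3.4), this proves (i).

For (ii), run $\Pi$ alone, using as its noise the increments of $W$ over the periods with $\lambda=1$. This run has the correct law, since the schedule is independent of $W$. There are three cases.

- All the $G_k$ occur and this run has $\mathcal E+\mathcal R\le\ell$. By induction, every test of rank $k$ taken in $\Pi'$ has statistic at most $\ell^{1/2}+\ell_k<\rho$. No correction is ever made, so $\mathcal R'=\mathcal R$ and $S=\mathcal E+\mathcal R$.
- All the $G_k$ occur and $\mathcal E+\mathcal R>\ell$. This has probability at most $\ell^{-17}$, and $S\le\ell^{17}$ by (3.9).
- Some $G_k$ fails. Then $S\le S^*$.

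Together with (3.4), these cases give (ii). □

We now combine the two lemmas. The result allows unbounded data and a slightly misspecified plant.

**LEMMA 3.** *For every nonsingular $B$ there are a protocol accepting all integer data and a number $0<\delta(B)\le0.01/\|B^{-1}\|$ with the following property. Suppose that the mean $Bx_i$ of each observation is replaced by $\phi(x_i)$, where $\phi$ is Borel and $\|\phi(x)-Bx\|\le\delta(B)\|x\|$. Then, with $\mathcal E$ and $\mathcal R$ still defined in terms of $B$,*

$$(E\mathcal R)^{1/2}\le\|m\|/20+c,\qquad E\mathcal E\le c\|m\|^2+cp^2(\log p)^2, \tag{3.10}$$

$$(E\mathcal R^2)^{1/4}\le\|m\|/20+c_B,\qquad E\mathcal E^2\le c_B(1+\|m\|^4). \tag{3.11}$$

**PROOF.** Let $M=p^{c_1}$, where $c_1$ is an absolute integer, and let $M^*$ be an integer depending on $B$. Both are chosen below.

Controller $j$ writes $m_j=m_j^{(1)}+m_j^{(2)}+m_j^{(3)}$. The large part $m_j^{(3)}$ is $m_j$ rounded toward zero to a multiple of $M^*$. The remainder is assigned to the small part $m_j^{(1)}$ if its modulus is at most $M$, and to the middle part $m_j^{(2)}$ otherwise. Each part has norm at most $\|m\|$. We run one protocol for each part and add the answers.

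*The large part.* The matrix $B^{-1}$ is a polynomial in $B$. So if $j\ne k$ and $(B^{-1})_{jk}\ne0$, there is a path from $k$ to $j$ each of whose steps $i\to i'$ has $B_{i'i}\ne0$.

Pass $m_k^{(3)}$ along such a path, one round per step. The sender uses $\eta$ times its value $w$ as its setting, and all other settings are zero. The receiver divides its observation by $\eta B_{i'i}$ and rounds to the nearest multiple of $M^*$. Each controller then computes its coordinate of $-B^{-1}m^{(3)}$ from the values received.

Write $\delta=\delta(B)$, and take $\delta\le1$. Before rounding, the error in one step is $\alpha+\alpha'$, where $|\alpha|\le c_B\delta|w|$ and $\alpha'$ is centered normal with standard deviation at most $c_B/\eta$. After rounding, it is at most

$$4|\alpha|+4|\alpha'|\,1\{|\alpha'|\ge M^*/4\}.$$

For this part, therefore,

$$(E\mathcal R^2)^{1/4}\le c_B(\delta\|m\|+\kappa),\qquad(E\mathcal E^2)^{1/4}\le c_B\eta(\|m\|+\kappa),$$

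where $\kappa\to0$ as $M^*\to\infty$ with $\eta$ fixed. Choose $\eta$ and $\delta$ small, and then $M^*$ large. The two bounds become at most $\gamma^{1/2}\|m\|+1$ and $\|m\|+1$.

For the other two parts, suppose first that $\phi(x)=Bx$.

*The middle part.* Apply Lemma 2 to the protocol with no rounds and answer zero, for data of sup norm at most $M^*$. Its scripts are just the data vectors. Take $\ell=\max(p,1000)$, and let $\Omega_k$ consist of the data vectors $w$ with $(2\|w\|_\infty+1)^p\le e^{\ell_k}$.

If $m^{(2)}=0$, Lemma 2(ii) applies. Otherwise $\|m^{(2)}\|_\infty>M$, and the least $k$ with $m^{(2)}\in\Omega_k$ satisfies

$$\ell_k\le\max\big\{\ell,\ (p\log(2\|m^{(2)}\|_\infty+1))^4\big\}.$$

If $c_1$ is large enough, this implies $\ell_k^{17}\le\gamma\|m^{(2)}\|^2$, and we use Lemma 2(i). In both cases $E\mathcal R\le\gamma\|m\|^2+3$ and $E\mathcal E\le3\|m\|^2+6$.

*The small part.* Use Lemma 1 with $\Lambda^2=100\log\ell$, where now $\ell=p^{c_2}$. Choose the absolute integer $c_2$ so large that $\ell$ exceeds $1000$, $2Mp^2$ and the last bound in (3.1).

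For each value of its shared variable, the protocol of Lemma 1 is plain and has at most $(2M+1)^{p^2}\le e^\ell$ scripts. The probability of a wrong guess is at most $\ell^{-24}$. Apply Lemma 2(ii) with $\Omega_1=\Omega$, and average over the shared variable. By (3.1),

$$E\mathcal R\le2\gamma\|m\|^2+4,\qquad E\mathcal E\le c\|m\|^2+cp^2(\log p)^2 .$$

The last two protocols have finitely many possible data, settings and answers. So their energies and residuals are bounded by $c_B$. Replacing $Bx$ by $\phi(x)$ changes the law of a run by at most $c_B\delta^2$ in Kullback–Leibler divergence, and hence by at most $c_B\delta$ in total variation. After decreasing $\delta$, the expectations above change by at most 1.

Since $(2+\sqrt2)\gamma^{1/2}<1/20$, Minkowski's inequality now gives (3.10) and (3.11). □

## 4. A decentralized Venter-type scheme and its asymptotic cost

By Lindelöf's theorem there are nonsingular matrices $B_1,B_2,\dots$ such that the open balls with centers $B_i$ and radii $\delta(B_i)/2$ cover all the nonsingular matrices. Let $\Pi_i$ be the protocol of Lemma 3 for $B_i$, padded to a fixed number $q_i$ of rounds.

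The scheme proceeds in stages. Between stages there are rare surveys, which select a protocol and, when necessary, a new starting point. Its timetable of stages and surveys is fixed in advance.

*Stages.* Stage $\nu$ uses $3N$ observations, where $N=4^\nu$. It has a center $a_\nu$, of which controller $j$ knows the $j$th coordinate. Let $\Pi_i$ be the protocol selected at the last survey.

1. Take $N$ observations at $a_\nu$, with mean $\bar Y$. Controller $j$ rounds $N^{1/2}\bar Y_j$ to the nearest integer $m_j$.
2. Run $\Pi_i$ with data $m$ and fresh shared numbers. Put $N'=\lfloor N/q_i\rfloor$. A round with setting $x$ consists of $N'$ pairs of observations at $a_\nu\pm(2N')^{-1/2}x$. Its result is $(2N')^{-1/2}$ times the sum of the $N'$ differences.
3. Take the remaining observations at $a_\nu$, and put $a_{\nu+1}=a_\nu+N^{-1/2}x^*$.

*Flags.* Each controller has a flag, initially raised. While its flag is raised, it uses the input 0 during stages. In the $l$th stage after its last restart, it raises its flag if its coordinate of $\bar Y$, or of a displacement called for in step 2 or 3, exceeds $0.9^l$ in modulus.

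*Surveys.* Survey $s$ uses the grid $\Gamma_s$ of points in $[-s,s]^p$ whose coordinates are multiples of $2^{-s}$. It consists of a fixed number of *readings*, each the average of repeated observations at one grid point. Call the survey *accurate* if all coordinates of the errors of all its readings are less than $4^{-s}$ in modulus. Choose the number of repetitions so that this has probability at least $1-s^{-2}$.

First, one reading is taken at each grid point. The *message* of controller $j$ consists of its flag and its readings, truncated to $[-s,s]$ and rounded to multiples of $4^{-s}$.

A bit is sent from controller $k$ to controller $j$ as follows. For every pair of grid points that differ only in coordinate $k$, one reading is taken, at whichever of the two points controller $k$ selects to encode the bit. Controller $j$ finds the first pair at which its two original readings differ by more than $4^{1-s}$, and decodes according to which of them is nearer to the new reading. If there is no such pair, it ignores the transmission. In an accurate survey every decoded bit is correct.

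For each ordered pair $(k,j)$, controller $k$ sends in this way all the messages it holds, in a format of fixed length. The whole exchange is performed $p$ times.

A controller that holds all $p$ messages has a table of approximate values of $f$ on $\Gamma_s$. It computes the first grid point $t_s$ at which the tabulated norm is least, and the matrix $\hat B_s$ of forward difference quotients at $t_s$. It selects $\Pi_i$ for the least $i\le s$ with

$$\|\hat B_s-B_i\|<\delta(B_i)/2 .$$

If any of this is undefined, it uses $t_s=0$ and $i=1$. If its own flag or any flag reported to it is raised, it *restarts*: it lowers its flag and resets its coordinate of the center to that of $t_s$.

Let $b_s$ be the number of observations in survey $s$. The survey is held just before stage $\nu_s$, where $\nu_s$ increases so fast that

$$\sum_{l\le s}l^2b_l\le\nu_s/s\qquad\text{and}\qquad\max_{i\le s}q_i\le4^{\nu_s}.$$

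This defines a decentralized procedure that depends only on $p$.

**THEOREM 2.** *In the model (1.1), assume the following.*

(4.1) *The map $f$ is continuous, $\|f(x)\|=O(1+\|x\|)$, $f(\theta)=0$, and $\inf_{\|x-\theta\|\ge\epsilon}\|f(x)\|>0$ for every $\epsilon>0$.*

(4.2) *The map $f$ is continuously differentiable near $\theta$, and its Jacobian $B$ at $\theta$ is nonsingular.*

(4.3) *The directed graph on $\{1,\dots,p\}$ with an arc $k\to j$ whenever $f_j$ depends on $x_k$ is strongly connected.*

*Then the scheme above satisfies*

$$\limsup_{n\to\infty}\frac{C_n}{\log n}\le c\,p^2(\log p)^2\quad a.s., \tag{4.4}$$

*where $c$ is an absolute constant.*

*If $f(x)=B(x-\theta)$ with $B$ nonsingular and known, then (4.4) is attained by a decentralized procedure without assumption (4.3).*

**REMARK 2.** Every nonsingular linear plant satisfies (4.1) and (4.2), and it satisfies (4.3) when its matrix is irreducible. In particular, the plant of Theorem 1 satisfies all three conditions.

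**PROOF OF THEOREM 2.** *The surveys.* By (4.1), survey $s$ costs at most $c_fs^2b_s$. By the choice of $\nu_s$, the surveys contribute $o(\log n)$ to $C_n$.

Condition on the errors of the survey observations. They are independent of the other errors and of the shared numbers. Almost surely, all but finitely many surveys are accurate.

The grids increase to a dense set and $f$ is continuous. So every arc in (4.3) carries its transmissions in all late surveys. From some survey on, therefore, all controllers hold the same table and the same flags, select the same protocol, and restart together if they restart at all. The table, and hence the selected index, is determined by the errors on which we have conditioned.

By (4.1), $t_s\to\theta$. By (4.2), and since the tabulation errors near $\theta$ are $O(4^{-s})$, we have $\hat B_s\to B$. Choose $i_0$ with $\|B-B_{i_0}\|<\delta(B_{i_0})/2$. The selected index eventually lies in the finite set

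$$J=\{i\le i_0:\ \|B-B_i\|\le\delta(B_i)/2\}.$$

In what follows we consider only stages late enough for all this to hold.

*An auxiliary process.* Choose a closed ball $U$ about $\theta$ on which $f(x)-Bx$ has Lipschitz constant at most $\min_{i\in J}\delta(B_i)/2$. Put $\tilde f(x)=f(\bar x)+B(x-\bar x)$, where $\bar x$ is the point of $U$ nearest to $x$. Then $\tilde f=f$ on $U$, and for all $x,x'$ and all $i\in J$,

$$\|\tilde f(x)-\tilde f(x')-B_i(x-x')\|\le\delta(B_i)\|x-x'\|\le0.01\|B_i(x-x')\|. \tag{4.5}$$

Starting from a given center at a given stage $\nu_0$, run the stages with $\tilde f$ in place of $f$, without flags or restarts. Use the same errors, shared numbers and protocol indices as in the actual scheme.

Put $r_\nu=2^\nu\tilde f(a_\nu)$, and let $T_\nu$ be the cost of stage $\nu$. Write $E_\nu$ for expectation given the history before that stage.

The vector $m-r_\nu$ is a standard normal vector plus a rounding error of norm at most $p^{1/2}/2$. By (4.5), the result of a round with setting $x$ is $\phi(x)+\xi$, where $\xi$ is $N(0,I)$ and $\|\phi(x)-B_ix\|\le\delta(B_i)\|x\|$. So Lemma 3 applies with the matrix $B_i$. Again by (4.5),

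$$\|r_{\nu+1}\|\le2\|m-r_\nu\|+2.02\,\mathcal R^{1/2}+0.02\|m\|,\qquad T_\nu\le6\|r_\nu\|^2+3\mathcal E .$$

It follows from (3.10) that

$$(E_\nu\|r_{\nu+1}\|^2)^{1/2}\le0.2\|r_\nu\|+cp^{1/2},\qquad E_\nu T_\nu\le c\|r_\nu\|^2+cp^2(\log p)^2. \tag{4.6}$$

Similarly, (3.11) gives

$$(E_\nu\|r_{\nu+1}\|^4)^{1/4}\le0.2\|r_\nu\|+c_f,\qquad E_\nu T_\nu^2\le c_f(1+\|r_\nu\|^4).$$

Hence $E\|r_\nu\|^4$ and $ET_\nu^2$ are bounded in $\nu$. The martingale differences $\|r_{\nu+1}\|^2-E_\nu\|r_{\nu+1}\|^2$ and $T_\nu-E_\nu T_\nu$ therefore obey the strong law.

The first inequality in (4.6) implies $E_\nu\|r_{\nu+1}\|^2\le0.08\|r_\nu\|^2+cp$. So the averages of $\|r_\nu\|^2$ have upper limit at most $cp$ a.s. The second inequality then yields

$$\limsup_{\nu\to\infty}\frac1\nu\sum_{l=\nu_0}^{\nu}T_l\le c\,p^2(\log p)^2\quad\text{a.s.} \tag{4.7}$$

Only the absolute constants of (3.10) enter this bound.

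*There are finitely many restarts.* Suppose that a restart occurs at a late survey $s$. Start the auxiliary process at $\nu_0=\nu_s$ from $t_s$. By (4.6),

$$(E\|\tilde f(a_\nu)\|^2)^{1/2}\le c_f\,2^{-(\nu-\nu_0)}\big(\|f(t_s)\|+2^{-\nu_0}\big).$$

By (4.5) and (3.10), the same bound holds for the $L^2$ norms of $a_\nu-\theta$, of $\bar Y$, and of the largest displacement in stage $\nu$. The last factor tends to zero as $s\to\infty$.

Apply Chebyshev's inequality and sum over $\nu$. For large $s$, with probability at least $1/2$, the auxiliary process keeps all its inputs in $U$ and never meets the condition for raising a flag. On this event it coincides with the actual process.

Thus each late restart is the last one with conditional probability at least $1/2$. Almost surely, there are only finitely many restarts.

*Conclusion.* A raised flag forces a restart at the next survey. So eventually no flag is raised. The displacements then decrease geometrically, and the inputs used in the stages converge to a limit. The means $\bar Y$ tend to zero, and so do their errors. By (4.1), the limit is $\theta$.

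Hence, for some $\nu_0$, the actual process coincides from stage $\nu_0$ on with the auxiliary process started from $a_{\nu_0}$. There are only countably many choices of $\nu_0$, so (4.7) holds for the actual process. At most $1+\log n/\log4$ stages have begun by time $n$. Together with the $o(\log n)$ cost of the surveys, this proves (4.4).

If $f$ is linear and $B$ is known, omit the surveys and flags. Use the protocol of Lemma 3 for $B$ in every stage, beginning with a stage long enough to hold it. The actual process is then the auxiliary one, and (4.7) applies directly. □

**REMARK 3.** Let $\kappa_p$ be the infimum of the numbers $\kappa$ for which some decentralized procedure has $\limsup C_n/\log n\le\kappa$ a.s. for every $f$ satisfying (4.1)–(4.3). Theorems 1 and 2 show that

$$p^2\le\kappa_p\le c\,p^2(\log p)^2 .$$

One logarithm comes from the random truncation in Lemma 1, and the other from making its guesses reliable. We do not know whether either is necessary.

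**REMARK 4.** The bound (4.4) is asymptotic, and the time needed for it to take hold depends on $f$. The scheme establishes what is attainable; it is not computationally efficient. Nor do we claim that its centers attain the optimal asymptotic covariance of the centralized theory.
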